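# Exact representation property of a neural network based on a nonlinear diffusion equation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Honda's neural network, whose neurons are coupled by diffusion, approximates every continuous function. This paper asks which functions it represents exactly. For one input and the hyperbolic tangent, the answer is the Besov space $B^{8/3}_{1,3/4}$. Every non-polynomial Lipschitz activation function produces at least this space, and we give a necessary and sufficient condition for it to produce nothing more.

For any number of inputs, we prove optimal Besov inclusions in both directions. We also show that the set of outputs is stable under smooth changes of the input, and depends neither on the depth nor on the positive diffusion coefficient.

**Mathematics Subject Classification:** 68T07; 46E35; 35K58

**Keywords:** PDE-based neural network; Exact representation; Besov space; Weight decay; Metric entropy

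## 1 Introduction

A neural network of infinite width and depth can be modeled by an integro-differential equation, with time as the depth and a space variable as the label of a neuron [14]. Honda [10] studied such a model with a diffusion term and proved its universal approximation property. That property does not reveal the effect of the diffusion, because an ordinary network with one hidden layer has it as well [12].

We therefore ask for the set of outputs itself, rather than its closure. The diffusion acts on the label of the neuron and not on the input, so it is not evident that it constrains how the output depends on the input. Our findings are as follows.

(i) For one input and the usual smooth activation functions, the outputs are exactly the functions in $B^{8/3}_{1,3/4}$.

(ii) For these activation functions and any number of inputs, every output is of class $C^{1,2/3}$. The exponent is optimal, and without diffusion the gradient need not be Hölder continuous at all.

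(iii) The amount of diffusion is irrelevant: all positive diffusion coefficients give the same set of outputs.

The indices have a simple informal explanation. Neurons with weights of size $2^j$ in a box of width $r$ and duration $r^2$ have total weight norm $b=2^jr^{3/2}$. An output weight of norm $a$ can give them the amplitude $ar^{5/2}=ab^{5/3}2^{-5j/3}$. If $a$ and $b$ are square summable over $j$, then $ab^{5/3}$ belongs to $\ell_{3/4}$.

Sections 2 and 3 fix the notations and the model. Section 4 states the results, and Sect. 5 relates them to earlier work. The lemmas are in Sect. 6 and the proofs of the main results in Sect. 7. Section 8 treats the capacity of the model, and Sect. 9 concludes.

## 2 Notations

Let $I=(0,1)$, $I_T=(0,T)\times I$ and $\mathcal H_T=(0,T)\times I\times I$. We write $(\cdot,\cdot)$ for the inner product of $L_2(I)$, and $\|\cdot\|$ for the norm of $L_2(I)$ or $L_2(\mathcal H_T)$. The Dirichlet heat semigroup is given by
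$$S(t)e_k=e^{-\lambda_kt}e_k,\qquad e_k(x)=\sqrt2\sin k\pi x,\qquad \lambda_k=\nu\pi^2k^2 .$$
For $\xi\in\mathbb R^J$, put $\bar\xi=(\xi,1)$. Let $\Delta_zf=f(\cdot+z)-f$. The norm of a difference is always taken over the points where the difference is defined.

For an interval $D$, possibly $\mathbb R$, and a function $f$ on $D$ with locally integrable $f''$, define
$$\omega_D(f,r)=\sup_{0<\eta\le r}\|\Delta_\eta f''\|_{L_1},\qquad [f]_D=\big\|\big(2^{2k/3}\omega_D(f,2^{-k})\big)_{k\in\mathbb Z}\big\|_{\ell_{3/4}} .$$
For compact $D$, put $|f|_D=\|f''\|_{L_1(D)}+[f]_D$. Let $BV^2(D)$ be the Banach space of those $f\in C(D)$ for which $f''$ is a finite measure in the interior of $D$.

The Besov space $B^s_{p,q}(\mathbb R^J)$ has the quasi-norm $\|(2^{js}\|F_j\|_{L_p})_{j\ge0}\|_{\ell_q}$. Here $F=\sum_jF_j$ is a Littlewood–Paley decomposition, with $\widehat{F_j}$ supported in the ball of radius $2^{j+1}$. On a closed ball $K$, the space is defined by restriction. We use the following standard facts [4, 9, 21].

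**(B1)** Multiplication by a function in $C_0^\infty$ is bounded. We have $B^s_{p,q}\subset B^{s'}_{p,q'}$ if $s>s'$, or if $s=s'$ and $q\le q'$. Also, $B^{s+J/p}_{p,q}\subset B^{s+J}_{1,q}$ for $p\le1$.

**(B2)** Let $1\le p\le\infty$ and $0<s<3$. A continuous $F$ lies in $B^s_{p,q}(K)$ if and only if $\big(2^{ks}\sup_{|z|\le2^{-k}}\|\Delta_z^3F\|_{L_p}\big)_{k\ge0}\in\ell_q$.

**(B3)** For a compact interval $D$, the space $B^{8/3}_{1,3/4}(D)$ consists of the $f$ with $\|f\|_{C(D)}+|f|_D<\infty$, and this is an equivalent quasi-norm.

**(B4)** If $\psi\in C_0^\infty(\mathbb R^J)$ and $\gamma\in\ell_q$, then $\sum_{j\ge0}\gamma_j2^{-5j/3}\psi(2^j\cdot)\in B^{J/p+5/3}_{p,q}(\mathbb R^J)$.

## 3 Formulation: the diffusion-based neural network

Throughout, $\nu,T>0$, and $\phi:\mathbb R\to\mathbb R$ is a non-polynomial function with Lipschitz constant $L$. For an input $\xi\in\mathbb R^J$, the network of [10] is
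$$\begin{cases}u_t-\nu u_{xx}=\phi\big(\int_Iw_1(t,x,y)u(t,y)\,dy\big)&\text{in }I_T,\\ u=1&\text{on }(0,T)\times\partial I,\\ u(0)=u_0\equiv\sum_{i=1}^J\xi_i\chi_{((i-1)/J,\,i/J]}.\end{cases}\tag{3.1}$$
Its output is $F(\xi)=(w_0,u(T;\xi))$, where $w_0\in L_2(I)$ and $w_1\in L_2(\mathcal H_T)$. For compact $K\subset\mathbb R^J$, let $\mathscr F_T^{(\nu)}(K)$, or simply $\mathscr F(K)$, be the set of restrictions of all outputs to $K$. No closure is taken.

Let $W(t)$ and $|W|(t)$ be the integral operators with kernels $w_1(t,\cdot,\cdot)$ and $|w_1(t,\cdot,\cdot)|$. Put
$$\varrho(t,x)=\|w_1(t,x,\cdot)\|,\qquad\phi_0=\phi-\phi(0).$$
Let $u^0$ be the solution for $w_1=0$; it is a linear function of $\bar\xi$. Then (3.1) reads
$$u(t)=u^0(t)+\int_0^tS(t-s)\phi_0\big(W(s)u(s)\big)\,ds.\tag{3.2}$$
The operator norm of $W(t)$ is at most $\|\varrho(t)\|$, which is integrable in $t$. Hence Picard iteration gives a unique solution in $C([0,T];L_2(I))$.

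## 4 Main results

We consider two conditions on the activation function.

**(A)** $\phi''$ is locally integrable and $[\phi]_{\mathbb R}<\infty$.

**(V)** $\phi''$ is locally a finite measure, and $|\phi''|([-r,r])\le C(1+r)^{2/3}$ for all $r>0$.

Condition (A) holds when $\phi''$ is integrable and of bounded variation, because then $\omega_{\mathbb R}(\phi,r)\le C\min\{1,r\}$. This covers tanh, the logistic function, arctan, softplus, GELU and SiLU.

**Theorem 1** *Let $J=1$, and let $K$ be a compact interval of positive length.*

*(i) The inclusion $B^{8/3}_{1,3/4}(K)\subset\mathscr F(K)$ always holds. The equality*
$$\mathscr F(K)=B^{8/3}_{1,3/4}(K)$$
*holds if and only if $\phi$ satisfies (A).*

*(ii) The equality $\mathscr F(K)=BV^2(K)$ holds if and only if $\phi$ satisfies (V) and $\phi'$ has a jump. In particular, it holds for ReLU.*

The remaining results allow any number of inputs.

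**Theorem 2** *Let $G$ be an output of the network with activation function $\phi$, with $\tilde J$ inputs, and with parameters $\tilde\nu,\tilde T>0$. Then $G\circ\Phi\in\mathscr F_T^{(\nu)}(K)$ for every $\Phi\in C^\infty(\mathbb R^J;\mathbb R^{\tilde J})$ and every compact $K\subset\mathbb R^J$. In particular, $\mathscr F_T^{(\nu)}(K)$ is independent of $\nu>0$ and $T>0$.*

**Corollary 1** *Assume (A). Let $f\in C^\infty(\mathbb R^J)$ map a compact set $K$ onto an interval $D$ of positive length. Suppose that $f\circ c=\mathrm{id}$ for some smooth curve $c:D\to K$. Then $g\circ f\in\mathscr F(K)$ if and only if $g\in B^{8/3}_{1,3/4}(D)$.*

This determines all outputs on a smooth embedded arc, all ridge outputs on a ball, and all radial outputs on a spherical shell.

**Theorem 3** *Assume (A), and let $K\subset\mathbb R^J$ be a closed ball.*

*(i) For $0<p\le1$, we have $B^s_{p,q}(K)\subset\mathscr F(K)$ if and only if $s>\frac Jp+\frac53$, or $s=\frac Jp+\frac53$ and $q\le\frac34$. The "if" part does not require (A).*

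*(ii) For $1\le p\le\infty$, we have $\mathscr F(K)\subset B^s_{p,q}(K)$ if and only if $s<\frac1p+\frac53$, or $s=\frac1p+\frac53$ and $q\ge\frac34$.*

By part (i), every smooth function is represented exactly under the hypotheses of [10, Theorem 3]. Part (ii) with $p=\infty$ gives the optimal $C^{1,2/3}$ regularity.

*Remark 1* Assume (A) and let $K=[-\frac12,\frac12]$. Let $f(\xi)=\xi^{5/3}|\log\xi|^{-\delta}$ for $\xi>0$, and $f=0$ otherwise. Then $\omega_K(f,r)\asymp r^{2/3}|\log r|^{-\delta}$ for small $r$. Hence $f$ is an output exactly when $\delta>4/3$.

*Remark 2* The regularity is due to the diffusion. Let $\nu=0$, $J=1$ and $\phi=\tanh$. Take $w_1(t,x,y)=w_0(x)=a(x)$, where $a\in L_2(I)$ is odd about $1/2$. Then $u=\xi+t\tanh(a\xi)$, and
$$F'(0)-F'(\xi)=T\int_Ia^2\tanh^2(a\xi)\,dx\ge T\tanh^2(1)\int_{\{|a|\ge1/|\xi|\}}a^2\,dx .$$
If $a$ belongs to no $L_{2+\delta}(I)$ with $\delta>0$, then $F'$ is not Hölder continuous of any order.

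## 5 Comparison with existing works

For (3.1), Honda [10] proved that $\mathscr F(K)$ is dense in $C(K)$, and that the outputs are Lipschitz continuous. Our proofs do not use these results.

Exact descriptions of network spaces are known mainly for homogeneous activation functions. Savarese et al. [18] obtained $BV^2$ for shallow ReLU networks with one input, and Siegel and Xu [19] treated powers of ReLU. Nakhleh and Nowak [16] showed that depth does not enlarge the univariate ReLU space, and Theorem 1(ii) is the counterpart for (3.1). Their spaces are generated by closed convex hulls, and GELU and SiLU then give the same space as ReLU. Theorem 1(i) shows that (3.1) behaves differently. We know of no earlier network whose set of outputs has been identified with a fractional Besov space that is dictated by the architecture rather than by the activation function.

The result closest to Theorem 3 is due to Li and Wang [13]. For shallow $\mathrm{ReLU}^k$ networks and $p<1$, they placed the variation space between $B^{k+J/p}_{p,1}$ and $B^{k+1}_{p,2}$. Like them, we treat Littlewood–Paley blocks separately and test optimality on rescaled bumps and ridge functions. Here the network has infinite depth, the activation function is general, and the two inclusions meet when $J=p=1$.

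Theorem 2 contrasts with the shallow ReLU case, where only affine diffeomorphisms preserve the Barron space [7]. Ongie and Parhi [17] showed that weight decay induces quasi-Banach spaces for deep ReLU networks. For (3.1) with one input, Sect. 8 gives the corresponding quasi-norm explicitly.

Several tools are borrowed. Lemma 1(i) is the classical parabolic embedding [11]. The integration by parts in Lemma 2 goes back to Bourdaud [1], and related composition theorems are in [2, 3]. Lemma 4 is a ridgelet representation [15, 20]. The fact that a rational point is a node of infinitely many modes is a familiar obstruction in the control of the heat equation [5]. We use it to keep an exact copy of the input inside the state.

## 6 Preliminary results

### 6.1 Regularity of the output

**Lemma 1** *(i) We have $\big\|\int_0^tS(t-s)g(s)\,ds\big\|\le C\|g\|_{L_{6/5}((0,t)\times I)}$.*

*(ii) Let $P(t)=S(T-t)f+\int_t^TS(s-t)g(s)\,ds$. Let $E_j\subset I_T$ $(j\in\mathbb Z)$ be measurable sets with $\beta\equiv\sum_j4^j|E_j|<\infty$. Then*
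$$\Big\|\Big(2^{5j/3}\iint_{E_j}|P|\Big)_j\Big\|_{\ell_{3/4}}\le C\beta^{5/6}\Big(\|f\|+\int_0^T\|g(s)\|\,ds\Big).$$

*Proof* (i) The function $v=S(t)f$ satisfies $\|v\|_{L_\infty(I)}^2\le\|v\|\|v_x\|$. Hence
$$\iint v^6\le\|f\|^4\int\|v_x\|^2dt\le\frac{\|f\|^6}{2\nu},$$
and the claim follows by duality.

(ii) We may assume $\beta>0$. Put $\beta_j=\sum_i2^{-|i-j|}4^i|E_i|$ and $m_j=4^{-j}\beta_j$. Then $|E_j|\le m_j$, $m_{j+1}\le m_j/2$ and $\sum_j\beta_j\le3\beta$.

First let $g=0$, and let $f_i$ be the component of $f$ in the modes $2^i\le k<2^{i+1}$. The function $S(\cdot)f_i$ is bounded by $C2^{i/2}\|f_i\|$, and its $L_2(I_T)$ norm is at most $C2^{-i}\|f_i\|$. Therefore
$$\pi_j\equiv m_j^{-5/6}\iint_{E_j}|P|\le C\sum_{i\ge0}\min\big\{(8^im_j)^{1/6},(8^im_j)^{-1/3}\big\}\|f_i\| .$$
Both $(8^i)$ and $(m_j)$ are lacunary, so this matrix has bounded row and column sums. Schur's test gives $\|\pi\|_{\ell_2}\le C\|f\|$.

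The same bound holds with any terminal time $s\le T$. For general $g$, Minkowski's inequality thus gives $\|\pi\|_{\ell_2}\le C(\|f\|+\int\|g\|\,ds)$. Finally, $2^{5j/3}\iint_{E_j}|P|=\beta_j^{5/6}\pi_j$, and we apply Hölder's inequality with $\frac43=\frac56+\frac12$. □

Write $\omega(r)=\omega_{\mathbb R}(\phi,r)$. If this is finite, split $\phi''=\psi_0+\psi_1$ with $\psi_1=r^{-1}\Delta_r\phi'$. Then
$$\|\psi_0\|_{L_1}\le\omega(r),\qquad\|\psi_1'\|_{L_1}\le\frac{\omega(r)}r,\qquad\|\psi_1\|_{L_\infty}\le\frac{\omega(r)}r.\tag{6.1}$$
The first bound holds because $\psi_1$ is an average of translates of $\phi''$, and the second is immediate. By the second, $\psi_1$ has a limit at $+\infty$. This limit is zero because $\phi'$ is bounded, and the third bound follows.

Under (A), we deduce
$$\|\phi''\|_{L_1(z,z+r)}\le2\omega(r)\le Cr^{2/3}\qquad(z\in\mathbb R,\ r>0).\tag{6.2}$$
In particular, (A) implies (V).

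**Lemma 2** *Let $\phi$ be smooth, $D$ a compact interval, $h\in C^2(D)$, and $\Lambda\ge\|h'\|_{C(D)}+\|h''\|_{L_1(D)}$. Then, for $\eta>0$,*
$$\|(\phi\circ h)''\|_{L_1}\le L\|h''\|_{L_1}+\Lambda\|\phi''\|_{L_1(h(D))},\tag{6.3}$$
$$\|\Delta_\eta(\phi\circ h)''\|_{L_1}\le L\|\Delta_\eta h''\|_{L_1}+6\Lambda\,\omega(\eta\Lambda).\tag{6.4}$$

*Proof* For a continuous $\psi$, let $\Psi$ be the primitive of $|\psi|$ on $h(D)$ with $|\Psi|\le\frac12\|\psi\|_{L_1(h(D))}$. Then
$$\int_D|\psi(h)|h'^2=\big[\Psi(h)h'\big]_{\partial D}-\int_D\Psi(h)h''\le\Lambda\|\psi\|_{L_1(h(D))}.\tag{6.5}$$
Since $(\phi\circ h)''=\phi'(h)h''+\phi''(h)h'^2$, this proves (6.3).

For (6.4), we may assume that $r=\eta\Lambda>0$ and $\omega(r)<\infty$. The last bound in (6.1), with $|\Delta_\eta h|\le r$ in place of $r$, gives $|\Delta_\eta(\phi'(h))|\le\omega(r)$. Hence
$$\|\Delta_\eta(\phi'(h)h'')\|_{L_1}\le L\|\Delta_\eta h''\|_{L_1}+\Lambda\omega(r).$$
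By (6.1) and (6.5), we also have $\|\Delta_\eta(\psi_0(h)h'^2)\|_{L_1}\le2\Lambda\omega(r)$ and
$$\|\Delta_\eta(\psi_1(h)h'^2)\|_{L_1}\le\eta\|\psi_1'(h)h'^3+2\psi_1(h)h'h''\|_{L_1}\le3\Lambda\omega(r).$$
Adding the three estimates proves (6.4). □

Inequality (6.4) is linear in the highest-order quantity. This allows us to carry it through a continuum of layers.

**Lemma 3** *Let $\|w_1\|\le n$ and $D=[-R,R]$. Put $f(\sigma)=F(\xi^0+\sigma\zeta)$, where $|\xi^0|\le R$ and $|\zeta|=1$.*

*(i) Under (V), we have $f\in BV^2(D)$.*

*(ii) Under (A), we have $f''\in L_1(D)$ and $\omega_D(f,r)\le\Omega(r)$, where $\Omega$ is independent of $\xi^0$ and $\zeta$, and*
$$\|f''\|_{L_1(D)}+\big\|\big(2^{2k/3}\Omega(2^{-k})\big)_{k\in\mathbb Z}\big\|_{\ell_{3/4}}\le C\|w_0\|\|w_1\|^{5/3}.$$
*The constant depends only on $\phi,\nu,T,J,R$ and $n$.*

*Proof* In (3.2), mollify $\phi_0$ at a scale $\epsilon\le1$, and set $w_1$ to zero where $|w_1|>1/\epsilon$. This does not increase $L$ or $\omega$, and it preserves (V) uniformly. We keep $\varrho$, $|W|$ and $\omega$ for the original data, since they dominate the regularized ones.

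The regularized equation is a smooth contraction on bounded Borel functions with an exponentially weighted supremum norm. Its solution is therefore smooth in $\sigma$, with derivatives bounded on $I_T\times D$. Primes denote derivatives in $\sigma$, and $h=Wu$. All constants below are independent of $\epsilon$.

*Step 1: second derivatives.* Gronwall's inequality gives $\|u(t)\|+\|u'(t)\|\le C$ for $\sigma\in D$. Hence $|h|+|h'|\le C\varrho$.

Put $V(t,x)=\|u''(t,x)\|_{L_1(D)}$. Then $\|h''(t,x)\|_{L_1(D)}\le\varrho(t,x)\|V(t)\|$. Since $(u^0)''=0$ and $S$ preserves positivity,
$$V(t)\le\int_0^tS(t-s)\|(\phi\circ h)''(s)\|_{L_1(D)}\,ds .$$
By (6.3) and (V), the norm under the integral is at most $C(1+\varrho)^{5/3}(1+\|V(s)\|)$. Lemma 1(i) yields
$$\|V(t)\|^{6/5}\le C\int_0^t\big(1+\|\varrho(s)\|^2\big)\big(1+\|V(s)\|^{6/5}\big)\,ds .$$
Thus $\|V(t)\|\le C$ and $\|f''\|_{L_1(D)}\le C\|w_0\|$. Moreover, Lemma 2 applies at almost every $(t,x)$ with $\Lambda=C_1\varrho(t,x)$.

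Assume (A) for the rest of Step 1 and for Step 2. By (6.2) and (6.3), the same norm is at most $L\varrho\|V(s)\|+C\varrho^{5/3}$. Therefore
$$\|V(t)\|\le L\int_0^t\|\varrho(s)\|\|V(s)\|\,ds+C\|w_1\|^{5/3},$$
and $\|f''\|_{L_1(D)}\le C\|w_0\|\|w_1\|^{5/3}$.

*Step 2: differences.* Put $U(t,x)=\|\Delta_\eta u''(t,x)\|_{L_1}$. By (6.4),
$$U(t)\le\int_0^tS(t-s)H(s)\,ds,\qquad H=L|W|U+6\Lambda\,\omega(\eta\Lambda).$$
Let $P\ge0$ solve the linear backward equation
$$P(t)=S(T-t)|w_0|+L\int_t^TS(s-t)|W|(s)^*P(s)\,ds .$$
It is independent of $\eta,\xi^0,\zeta$ and $\epsilon$, and $\|P(t)\|\le C\|w_0\|$. By Tonelli's theorem,
$$\iint PH\ge(|w_0|,U(T))+L\iint P\,|W|U .$$
The last term is finite and also occurs on the left. Cancelling it, we obtain
$$\|\Delta_\eta f''\|_{L_1}\le(|w_0|,U(T))\le\Omega(\eta)\equiv6\iint P\Lambda\,\omega(\eta\Lambda).$$
The function $\Omega$ is nondecreasing. With $E_j=\{2^{j-1}<\Lambda\le2^j\}$, we have
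$$2^{2k/3}\Omega(2^{-k})\le6\sum_{j\in\mathbb Z}\Big(2^{5j/3}\iint_{E_j}P\Big)\,2^{2(k-j)/3}\omega(2^{-(k-j)}).$$
The right-hand side is a convolution, and the $\ell_{3/4}$ quasi-norm is submultiplicative under convolution. Since $\sum_j4^j|E_j|\le C\|w_1\|^2$, Lemma 1(ii) and (A) give the stated bound for $\Omega$.

*Step 3: the limit.* As $\epsilon\to0$, the regularized outputs converge locally uniformly to $F$, by Gronwall's inequality. The bounds on $f''$ and $\Delta_\eta f''$ pass to the limit as bounds on total variations. This proves (i). Under (A), we have $\Omega(\eta)\to0$ as $\eta\to0$, so the measure $f''$ is absolutely continuous. This proves (ii). □

### 6.2 Construction of the weights

For a signed measure $\mu$ on $\mathbb R^{J+1}$, write
$$\mathcal N\mu(\xi)=\int\phi_0(\theta\cdot\bar\xi)\,d\mu(\theta),\qquad c_j(\mu)=\int\big(1+4^{-j}|\theta|^2\big)\,d|\mu|(\theta).$$

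**Lemma 4** *Let $F\in B^{J+5/3}_{1,3/4}(\mathbb R^J)$ be supported in a fixed ball. Then $F=\sum_{j\ge0}\mathcal N\mu_j$, where*
$$c_j(\mu_j)\le C\big(2^{jJ}\|F_j\|_{L_1}+8^{-j}\|F\|_{L_1}\big).$$

*Proof* Take a real Schwartz function $\Theta$ such that $\widehat\Theta\in C_0^\infty$ equals $1$ on the ball of radius $2$. Since $\phi_0$ is not a polynomial, its Fourier transform is not supported at the origin. Hence some complex-valued $\chi\in C_0^\infty(\mathbb R\setminus\{0\})$ satisfies $\int\phi_0\widehat\chi=(2\pi)^{-J}$. The function
$$g(a,b)=\int\chi(\tau)|\tau|^J\widehat\Theta(\tau a)e^{-\mathrm i\tau b}\,d\tau$$
is compactly supported in $a$ and rapidly decreasing in $b$. Fourier inversion gives $\int g(a,s-a\cdot z)\,da=(2\pi)^J\Theta(z)\widehat\chi(s)$. By Fubini's theorem,
$$\Theta(z)=\iint\operatorname{Re}g(a,b)\,\phi_0(a\cdot z+b)\,da\,db .$$

Now $F_j=F_j*2^{jJ}\Theta(2^j\cdot)$. Thus $F_j=\mathcal N\mu_j$, where $\mu_j$ is the image of $2^{jJ}F_j(y)\operatorname{Re}g(a,b)\,dy\,da\,db$ under the map $(y,a,b)\mapsto(2^ja,\,b-2^ja\cdot y)$. Consequently,
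$$c_j(\mu_j)\le C2^{jJ}\int(1+|y|^2)|F_j(y)|\,dy .$$
Outside a fixed larger ball, $|F_j(y)|\le C_N2^{jJ}(2^j|y|)^{-N}\|F\|_{L_1}$ for every $N$. This gives the estimate. The series $\sum_jF_j$ converges uniformly, because $\|F_j\|_{L_\infty}\le C2^{jJ}\|F_j\|_{L_1}$. □

From now on, $M=2J+1$.

**Lemma 5** *There are $k_*\in\mathbb N$ and a continuous map $\vec d:[T/2,T]\to Y^{J+1}$, where $Y=\operatorname{Span}\{e_{Mk}:k\le k_*\}$, such that $(\vec d(t),u^0(t;\xi))=\bar\xi$ for all $\xi$.*

*Proof* Solving for the $k$th mode gives
$$\frac{k\pi}{\sqrt2}e^{\lambda_kt}(u^0(t),e_k)=a_k(\xi)+\big(1-(-1)^k\big)b_k(t),\tag{6.6}$$
where
$$a_k(\xi)=\sum_{i=1}^J\xi_i\Big(\cos\frac{k\pi(i-1)}J-\cos\frac{k\pi i}J\Big),\qquad b_k(t)=(e^{\lambda_kt}-1)\Big(1+\frac{\phi(0)}{\lambda_k}\Big).$$
The linear form $a_k$ depends only on $k$ modulo $2J$, so $a_{Mk}=a_k$. Moreover, $a_1,\dots,a_{2J}$ determine all Fourier coefficients of $u_0$, and hence determine $\xi$.

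Choose $k_*>2J$ with $k_*\equiv1\pmod{2J}$, so large that $b_{Mk_*}>b_M$ on $[T/2,T]$. Subtracting (6.6) for $M$ from (6.6) for $Mk_*$ expresses the constant $1$ as a linear combination of two modes of $u^0(t)$. Then (6.6) for $M,2M,\dots,2JM$ expresses $\xi$. □

We shall use the following standard fact. Let $m$ be a finite atomless measure on an interval, and let $\mu\ge0$ be a measure on $\mathbb R^{J+1}$ of no greater mass. Then some Borel map $\theta$ sends $m$ to $\mu+c\delta_0$, with $c\ge0$. We say that $\theta$ *distributes $m$ as $\mu$*. The extra atom contributes nothing to $\mathcal N$, since $\phi_0(0)=0$.

**Lemma 6** *Let $0<n\le1$ and $\alpha\in\mathbb R^{J+1}$. Let $\mu_j$ be signed measures, put $c_j=c_j(\mu_j)$, and suppose that $\Gamma\equiv\|(2^{5j/3}c_j)_{j\ge0}\|_{\ell_{3/4}}<\infty$. Then $\alpha\cdot\bar\xi+\sum_j\mathcal N\mu_j(\xi)$ is an output with*
$$\|w_1\|\le n,\qquad\|w_0\|\le C\big(|\alpha|+n^{-5/3}\Gamma\big).$$

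*Proof* If $\Gamma=0$, take $w_1=0$ and $w_0=\alpha\cdot\vec d(T)$. Otherwise, for $0<\kappa\le\min\{1/(2M),\sqrt{T/2}\}$, put
$$\beta_j=\sum_{i\ge0}2^{-|i-j|}\big(2^{5i/3}c_i/\Gamma\big)^{3/4},\qquad r_j=\kappa(4^{-j}\beta_j)^{1/3}.$$
Then $\beta_j\le1$, $\sum_j\beta_j\le3$, $c_j\le\Gamma2^{-5j/3}\beta_j^{4/3}$ and $r_{j+1}\le2^{-1/3}r_j$.

Let $E_j^+$ and $E_j^-$ be the intervals of radius $r_j$ centered at $1/M$ and $1-1/M$, respectively. Every $e_{Mk}$ is odd about both centers, so
$$\chi_{E_j^\pm}\perp Y.\tag{6.7}$$
Define $\mathcal T_j^+$ and $\mathcal T_j^-$ by $T-t\in(\frac23r_j^2,\frac56r_j^2)$ and $T-t\in(\frac56r_j^2,r_j^2)$, respectively. These intervals lie in $(T/2,T)$, and they are disjoint because $2^{-2/3}<2/3$.

*The output weight.* Set
$$f=A\sum_j(\beta_j/r_j)^{1/2}\big(\chi_{E_j^+}-\chi_{E_j^-}\big),\qquad A=6e^{\nu\pi^2/4}\kappa^{-5/2}\Gamma .$$
The inner product of $r_i^{-1/2}\chi_{E_i^+}$ and $r_j^{-1/2}\chi_{E_j^+}$ is at most $2\cdot2^{-|i-j|/6}$. Hence $\|f\|\le CA$.

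The function $P(t)=S(T-t)f$ is odd about $1/2$, and therefore nonnegative on $(0,1/2)$. Comparison with the first Dirichlet mode of $E_j^+$ gives, on that interval,
$$P(t,x)\ge A(\beta_j/r_j)^{1/2}e^{-\nu\pi^2(T-t)/(4r_j^2)}\cos\frac{\pi(x-1/M)}{2r_j}.$$
For $t\in\mathcal T_j^\pm$, put $E(t)=E_j^\pm$ and $a(t)=\int_{E(t)}P(t,x)\,dx$. Then
$$\pm a(t)\ge q_j\equiv Ae^{-\nu\pi^2/4}(\beta_jr_j)^{1/2},\qquad q_j|\mathcal T_j^\pm|=\Gamma2^{-5j/3}\beta_j^{4/3}\ge c_j .$$

*The hidden weight.* Let $\mu_j=\mu_j^+-\mu_j^-$ be the Jordan decomposition. By the last display, we can choose $\theta$ on $\mathcal T_j^\pm$ to distribute $|a(t)|\,dt$ as $\mu_j^\pm$. Define
$$w_1(t,x,y)=\chi_{E(t)}(x)\,\theta(t)\cdot\vec d(t,y)$$
on these intervals, and put $w_1=0$ and $\theta=0$ at all other times. Then
$$\|w_1\|^2\le C\sum_j r_j\frac{4^jc_j}{q_j}\le C\sum_j4^jr_j^3\le C\kappa^3 .$$
Taking $\kappa$ to be a small fixed multiple of $n^{2/3}$ gives $\|w_1\|\le n$ and $A\le Cn^{-5/3}\Gamma$.

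*The solution.* Consider
$$u(t)=u^0(t)+\int_0^t\phi_0\big(\theta(s)\cdot\bar\xi\big)S(t-s)\chi_{E(s)}\,ds .$$
By (6.7) and Lemma 5, $(\vec d(t),u(t))=\bar\xi$ for $t\ge T/2$. Hence $W(t)u(t)=\chi_{E(t)}\,\theta(t)\cdot\bar\xi$, and $u$ is the solution of (3.2). Furthermore,
$$(f,u(T))=(f,u^0(T))+\int a(t)\phi_0\big(\theta(t)\cdot\bar\xi\big)\,dt=\alpha'\cdot\bar\xi+\sum_j\mathcal N\mu_j(\xi),$$
where $|\alpha'|\le C\|f\|$. It remains to take $w_0=f+(\alpha-\alpha')\cdot\vec d(T)$. □

## 7 Proofs of Theorems 1–3

Let $K$ be a closed ball and $F\in B^{J+5/3}_{1,3/4}(K)$. Extend $F$, multiply by a cutoff function, and apply Lemmas 4 and 6. For every $0<n\le1$, this represents $F$ on $K$ with
$$\|w_1\|\le n,\qquad\|w_0\|\le Cn^{-5/3}\|F\|_{B^{J+5/3}_{1,3/4}(K)}.\tag{7.1}$$

### 7.1 Proof of Theorem 1

(i) The inclusion is (7.1) with $J=1$. Under (A), the reverse inclusion follows from Lemma 3(ii) and (B3).

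For the necessity, write $K=[\xi_0-R,\xi_0+R]$. Suppose that $\mathscr F(K)\subset X$, where $X$ is $B^{8/3}_{1,3/4}(K)$ or $BV^2(K)$. By Lemma 6 applied to point masses, the linear map
$$\gamma\longmapsto\sum_{j\ge0}\gamma_j2^{-5j/3}\phi_0\big(2^j(\cdot-\xi_0)\big)$$
sends $\ell_{3/4}$ into $X$. It is continuous into $C(K)$. By the closed graph theorem for complete metrizable vector spaces, it is continuous into $X$. Thus
$$\big\|\phi_0\big(2^j(\cdot-\xi_0)\big)\big\|_X\le C2^{5j/3}.\tag{7.2}$$
In the Besov case, $\phi''$ is therefore locally integrable, and scaling gives
$$\big[\phi_0\big(2^j(\cdot-\xi_0)\big)\big]_K=2^{5j/3}[\phi]_{[-2^jR,\,2^jR]}.$$
Letting $j\to\infty$ proves (A) by monotone convergence.

(ii) Assume (V), and let $\phi'$ jump by $\delta\ne0$ at $z_0$. Lemma 3(i) gives $\mathscr F(K)\subset BV^2(K)$. For $b$ in the interior of $K$, put
$$\psi_b(\xi)=(\epsilon\delta)^{-1}\phi_0\big(z_0+\epsilon(\xi-b)\big).$$
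For small $\epsilon>0$, the measure $\psi_b''$ differs from the unit mass at $b$ by at most $1/2$ in total variation, uniformly in $b$. By a Neumann series, the map $m\mapsto(\int\psi_b\,dm(b))''$ is onto the finite measures in the interior of $K$. Every element of $BV^2(K)$ is therefore an affine function plus $\mathcal N\mu_0$, with $\mu_0$ finite and compactly supported. Lemma 6 represents it.

Conversely, let $\mathscr F(K)=BV^2(K)$. Then (7.2) gives $2^j|\phi''|((-2^jR,2^jR))\le C2^{5j/3}$, which is (V). Suppose that $\phi'$ has no jump, so that $\phi\in C^1$. The difference quotients $z_\eta=\Delta_\eta u/\eta$ in $\xi$ solve
$$z_\eta(t)=\partial_\xi u^0(t)+\int_0^tS(t-s)\big[a_\eta Wz_\eta\big](s)\,ds,$$
where $|a_\eta|\le L$ and $a_\eta\to\phi'(Wu)$ almost everywhere. By dominated convergence and Gronwall's inequality, $z_\eta$ converges as $\eta\to0$. Every output is then differentiable, which contradicts $|\xi-\xi_0|\in BV^2(K)$. □

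### 7.2 Proofs of Theorem 2 and Corollary 1

We first store $\Phi(\xi)$ in finitely many modes. We then run the given network on an infinite family of higher modes.

For $m\in\mathbb N$, define $\mathcal E_mf(x)=f(Mmx-2i)$ if $Mmx\in(2i,2i+1)$ for an integer $0\le i<m$, and $\mathcal E_mf(x)=0$ otherwise. Then $\phi_0(\mathcal E_mf)=\mathcal E_m\phi_0(f)$. Summing roots of unity gives
$$(\mathcal E_mf,e_{Mk})=\begin{cases}M^{-1}(f,e_{k/m})&\text{if }m\mid k,\\0&\text{otherwise.}\end{cases}\tag{7.3}$$
Choose distinct odd primes $m_1,\dots,m_{\tilde J}>k_*$, and put $k_i=2Mm_i$. Choose a multiple $m$ of $4$ with $m>2\max_im_i$, so large that
$$t_0\equiv T-\tilde T/c\ge3T/4,\qquad\text{where }c=\nu(Mm)^2/\tilde\nu .$$
We shall define a source $g(t;\xi)$, which vanishes except at the times specified below. Put $v(t)=\int_0^tS(t-s)g(s)\,ds$ and $u=u^0+v$.

*Storing $\Phi$.* We may assume that $\Phi$ has compact support. By Lemma 4 and the smoothness of $\Phi$, we have $\Phi_i=\mathcal N\mu^{(i)}$ with $c_0(\mu^{(i)})<\infty$.

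Let $\chi^+=\chi_{(0,1/2)}$ and $\chi^-=\chi_{(1/2,1)}$. Then $(\chi^\pm,e_2)=\pm\sqrt2/\pi$, and $(\chi^\pm,e_k)=0$ when $4\mid k$. By (7.3), $\mathcal E_{m_i}\chi^\pm$ is orthogonal to $Y$, to $e_{k_l}$ for $l\ne i$, and to every $e_{Mmk}$.

Divide $(T/2,3T/4)$ into $2\tilde J$ intervals $\mathcal T_i^\pm$. For a small $\delta>0$, let $\theta$ distribute the measure $e^{\lambda_{k_i}t}dt$ on $\mathcal T_i^\pm$ as $\delta(\mu^{(i)})^\pm$. On $\mathcal T_i^\pm$, put
$$g(t)=\phi_0\big(\theta(t)\cdot\bar\xi\big)\,\mathcal E_{m_i}\chi^\pm .$$

*Running the given network.* Tildes refer to the network for $G$, evaluated at the input $\Phi(\xi)$. For $t\in(t_0,T)$ and $\tau=c(t-t_0)$, put
$$g(t)=\mathcal E_m\phi_0\big(\tilde W(\tau)\tilde u(\tau)\big).$$
By (7.3), this is orthogonal to $Y$ and to every $e_{k_i}$.

Define $Qf=M\sum_k(f,e_{Mmk})e_k$. Then $Q\mathcal E_m$ is the identity, and $QS(t)=\tilde S(ct)Q$. The orthogonality relations give $(\vec d(t),u(t))=\bar\xi$ for $t\ge T/2$. For $t\ge t_0$, they also give
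$$(v(t),e_{k_i})=\frac{\sqrt2\,\delta}{\pi M}e^{-\lambda_{k_i}t}\Phi_i(\xi),\qquad cQv(t)=\tilde u(\tau)-\tilde u^0(\tau).$$

*The weights.* For $t\ge t_0$, these identities recover from $u(t)$, in turn, the quantities
$$\bar\xi,\quad u^0(t),\quad v(t),\quad\Phi(\xi),\quad\tilde u^0(\tau),\quad\tilde u(\tau).$$
Each step is linear and independent of $\xi$. Thus $\tilde u(\tau)=B(t)u(t)$, where the operators $B(t)$ on $L_2(I)$ are continuous in $t$ and uniformly bounded.

On $\mathcal T_i^\pm$, take $w_1(t,x,y)=\mathcal E_{m_i}\chi^\pm(x)\,\theta(t)\cdot\vec d(t,y)$. On $(t_0,T)$, take $W(t)=\mathcal E_m\tilde W(\tau)B(t)$. At all other times, take $W=0$. The Hilbert–Schmidt norm of $W(t)$ is square integrable, so $w_1\in L_2(\mathcal H_T)$. By construction, $g=\phi_0(Wu)$, and hence $u$ solves (3.2). The weight $w_0=B(T)^*\tilde w_0$ produces $G\circ\Phi$. This proves Theorem 2.

For Corollary 1, combine Theorem 1(i) with Theorem 2. Take $\Phi=f$ in one direction, and take $\Phi$ to be a smooth extension of the curve in the other. □

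### 7.3 Proof of Theorem 3

The inclusions in (i) follow from (7.1) and (B1).

For those in (ii), let $f$ be as in Lemma 3. Since
$$\Delta_\eta^3f(\sigma)=\int_0^\eta\!\!\int_0^\eta\Delta_\eta f''(\sigma+a+b)\,da\,db,$$
we have $\|\Delta_\eta^3f\|_{L_1}\le\eta^2\Omega(\eta)$ and $\|\Delta_\eta^3f\|_{L_\infty}\le\eta\,\Omega(\eta)$. The function $\Omega$ does not depend on the line. Integrating over parallel lines and interpolating, we obtain
$$\|\Delta_z^3F\|_{L_p}\le C|z|^{1+1/p}\Omega(|z|)$$
on $K$. By (B2), $F\in B^{1/p+5/3}_{p,3/4}(K)$, and (B1) gives the remaining inclusions.

For the optimality, Theorem 2 lets us assume that $K=\{|\xi|\le2\}$. Let $\mathbf e$ be the first coordinate vector. Take $\psi\in C_0^\infty(\{|\xi-\mathbf e|<1/8\})$ with $\psi(\mathbf e)=1$, and put
$$F_\gamma(\xi)=\sum_{j\ge0}\gamma_j2^{-5j/3}\psi(2^j\xi),\qquad G_\gamma(\xi)=F_\gamma(\xi_1\mathbf e),\qquad z_j=2^{-j-3}\mathbf e .$$
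The third difference with step $z_j$, taken near $2^{-j}\mathbf e$, meets only the $j$th term. Hence
$$\Delta^3_{z_j}F_\gamma(2^{-j}\mathbf e)=-\gamma_j2^{-5j/3}.$$
By continuity and scaling, $|\Delta_{z_j}^3G_\gamma|\ge\frac12|\gamma_j|2^{-5j/3}$ on a slab of width comparable to $2^{-j}$.

Suppose that the condition in (i) fails. Then $B^s_{p,q}\supset B^{J/p+5/3}_{p,q'}$ for some $q'>3/4$. Take $\gamma\in\ell_{q'}\setminus\ell_{3/4}$. By (B4), $F_\gamma\in B^s_{p,q}(K)$. By (B2), $F_\gamma\notin B^{5/3}_{\infty,3/4}(K)$, so it is not an output.

Suppose that the condition in (ii) fails. Then $B^s_{p,q}\subset B^{1/p+5/3}_{p,q'}$ for some $q'<3/4$. Take $\gamma\in\ell_{3/4}\setminus\ell_{q'}$. By (B4) and Corollary 1, $G_\gamma\in\mathscr F(K)$. By (B2) and the bound on the slabs, $G_\gamma\notin B^s_{p,q}(K)$. □

## 8 Capacity of the model

The estimates above also determine how large the weights must be. As in [10], let $\mathscr F_T^{(\nu)}(n)$ be the set of outputs with $\|w_0\|,\|w_1\|\le n$, and let $N$ denote the covering number.

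**Theorem 4** *Assume (A). Let $J=1$, and let $K$ be a compact interval of positive length. The infima below are over all weights that represent $F$ on $K$.*

*(i) Uniformly in $0<n\le1$ and $F\in B^{8/3}_{1,3/4}(K)$,*
$$\inf\{\|w_0\|:\|w_1\|\le n\}\asymp\|F\|_{C(K)}+n^{-5/3}|F|_K .$$

*(ii) If $\|F\|_{C(K)}+|F|_K\le1$, then*
$$\inf\big(\|w_0\|^2+\|w_1\|^2\big)\asymp\|F\|_{C(K)}^2+|F|_K^{3/4}.$$

*(iii) For each fixed $n>0$, we have $\log N\big(\varepsilon,\mathscr F_T^{(\nu)}(n),C(K)\big)\asymp\varepsilon^{-3/8}$ as $\varepsilon\to0$.*

*Proof* For bounded $\|w_1\|$, Gronwall's inequality and Lemma 3 give
$$\|F\|_{C(K)}\le C\|w_0\|,\qquad|F|_K\le C\|w_0\|\|w_1\|^{5/3}.\tag{8.1}$$
This is the lower bound in (i). For the upper bound, subtract the affine function that agrees with $F$ at the ends of $K$. The remainder has Besov quasi-norm at most $C|F|_K$, and Lemmas 4 and 6 apply.

For the upper bound in (ii), use (i) with $n=|F|_K^{3/8}$, or take $w_1=0$ if $F$ is affine. The lower bound is trivial when $\|w_1\|\ge1$. Otherwise it follows from (8.1) and the inequality $ab^{5/3}\le(a^2+b^2)^{4/3}$.

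By (7.1) and (8.1), the set in (iii) lies between two balls of $B^{8/3}_{1,3/4}(K)$. For $s>1$, a ball of $B^s_{1,q}(K)$ has metric entropy of order $\varepsilon^{-1/s}$ in $C(K)$ [8, Sect. 3.3]. □

Thus, on this ball, weight decay acts as an $\ell_{3/4}$ penalty across the dyadic scales of the output. For comparison with (iii), the Lipschitz estimate used in [10] gives only the entropy bound $O(\varepsilon^{-1})$.

## 9 Conclusion

We have identified the outputs of the diffusion-based network with one input, both for the usual smooth activation functions and for those with a kink. For several inputs, we have obtained optimal Besov inclusions, an exact criterion for functions of one smooth feature, and independence of the depth and the diffusion coefficient.

We have not obtained a complete description of $\mathscr F(K)$ when $K$ is a ball in dimension two or higher. It would be interesting to compare this set with the flow-induced spaces of residual networks [6], and to find the indices that replace $8/3$ and $3/4$ when the neurons fill a multidimensional domain.
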